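# Estimation of circular conditional densities with rotating components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local polynomial estimators of the density of an angle given a scalar covariate have mean squared error of order $n^{-2/3}$ when that density is twice continuously differentiable. We weaken this assumption by letting the density be a finite sum of smooth components, each turned through an unknown angle that may depend roughly on the covariate. No identifiability condition is imposed. The covariate density is assumed to be bounded above and away from zero near the estimation point. For a scalar covariate, twice continuously differentiable components and rotations of smoothness above one, a modified local linear estimator keeps the usual variance and loses the leading bias term due to covariate smoothing. For every covariate dimension and all known smoothness indices, we find the pointwise minimax rate. Its logarithmic factor is exact apart from two stated cases. In particular, with a scalar covariate and components of smoothness two, the rate is still $n^{-2/3}$ under one Lipschitz rotation, and is $(\log\log n/n)^{2/3}$ under two or more.

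**Keywords:** Circular data; conditional densities; local polynomials; minimax rates; mixtures of circular regressions.

**AMS Subject Classification:** 62G07; 62G20; 62H11

## 1. Introduction

The distribution of a direction can respond to a covariate by changing its shape or by turning around the circle. The two effects need not be equally regular. A prevailing wind may veer sharply while its spread changes slowly, and when several wind regimes coexist each may veer in its own way. The conditional density is then less smooth in the covariate than any of the shapes from which it is built.

Following the regression approach of [2], Di Marzio, Fensore, Panzera and Taylor [1] studied local constant and local linear estimators of a circular conditional density. Their main theorem gives the asymptotic bias and variance, and hence the rate $n^{-2/3}$, when the conditional density and the covariate density are twice continuously differentiable. The Euclidean theory goes further. With smoothness $a$ in a $d$-dimensional covariate and $\beta$ in the response, the optimal squared error has order
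$$n^{-2/(2+1/\beta+d/a)};\tag{1}$$
see [3] and [4] for losses integrated in the response, and [5] for pointwise and uniform results under isotropic smoothness. These results do not distinguish rotation from change of shape. For $d=1$ and a twice differentiable shape with a Lipschitz rotation, (1) is only $n^{-4/7}$.

On the line, a remedy is to estimate the conditional mean and smooth the residuals [6, 7]. On the circle this needs a non-vanishing mean resultant, and it removes only one rotation. Model selection handles composite structures in Hellinger loss [8, 9], which does not control the error at a point. The closest work to ours is that of Juditsky, Lepski and Tsybakov [10], who estimate a single composite function in Gaussian white noise and sup-norm. Their upper bounds cover smoothness indices up to two, and one of the exponents below, $2\beta/(2\beta+1+d/s)$, already occurs there. Sums of functions of linear indices are treated in [11]. A logarithmic price for an unknown linear index in pointwise estimation appears in [12].

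The present paper allows any fixed number of components, with nonlinear rotations and arbitrary smoothness indices. The components may cross, merge or cancel. We first extend the expansions of [1], for a modified estimator, to densities that need not have a second derivative in the covariate. We then determine the pointwise minimax rate, up to logarithmic factors in two cases and up to constants in all others. To our knowledge this rate was not previously known. The main tool is an inequality for sums of rotated band-limited functions whose constant does not depend on the rotations.

Section 2 describes the model and the estimators. Section 3 contains the results, and Section 4 gives examples. Proofs are in the Appendix.

## 2. Multiscale local polynomial estimators of circular conditional densities

Let $(U_1,\Theta_1),\dots,(U_n,\Theta_n)$ be independent copies of $(U,\Theta)\in\mathbb U\times\mathbb T$. Here $\mathbb T=[-\pi,\pi)$ is the circle and $\mathbb U$ is a product of $d$ circles or lines. We move both origins to the estimation point, write $f(\theta\mid x)$ for the conditional density, and estimate $f(0\mid0)$. Let $I=[-1,1]^d$, let $|x|$ be the maximum norm, and fix $\delta\in(0,1]$. Functions of an angle are extended periodically.

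Our model is
$$f(\theta\mid x)=\sum_{r=1}^R g_r\big(\theta-m_r(x),x\big),\qquad |\theta|\le\delta,\quad x\in\delta I,\tag{2}$$
where the $g_r$ are real functions on $\mathbb T\times\delta I$ and $m_r(0)=0$. For $\alpha,\beta,s>0$ and $L\ge1$, let $\mathcal F$ be the class of conditional densities of the form (2) in which every $g=g_r$ and $m=m_r$ satisfy the following conditions.

**(G)** For each $\theta$ there is a polynomial $P(t,x)$, spanned by the monomials $t^lx^i$ with $l/\beta+(i_1+\dots+i_d)/\alpha<1$ and with coefficients bounded by $L$, such that
$$|g(\theta+t,x)-P(t,x)|\le L(|t|^\beta+|x|^\alpha),\qquad t\in\mathbb R,\ x\in\delta I.$$

**(M)** There is a polynomial $q$ of degree less than $s$, with coefficients bounded by $L$, such that $|m(x)-q(x)|\le L|x|^s$ on $\delta I$.

Thus $\alpha$ and $\beta$ measure the smoothness of the shapes, and $s$ that of the rotations. Every density considered in [1] belongs to such a class with $\alpha=\beta=2$, $R=1$ and $m_1=0$, for suitable $\delta$ and $L$.

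Let $Q$ be a bounded density supported in $I$ and bounded away from zero near the origin. Let $z(x)$ be the vector of monomials of degree at most $p$. For a function $K$ on $\mathbb T$, the local polynomial fit of $K(\Theta)$ with bandwidth $h$ is
$$S_h[K]:=\sum_{i=1}^n w_i(h)K(\Theta_i),\qquad w_i(h):=\frac{Q(U_i/h)}{nh^d}\,z(0)^\top\hat G^{-1}z(U_i/h),$$
where $\hat G:=(nh^d)^{-1}\sum_iQ(U_i/h)z(U_i/h)z(U_i/h)^\top$. We set the weights to zero if $\hat G$ has an eigenvalue below $1/n$.

The estimators of [1] use one covariate bandwidth for all angular frequencies. We use one for each dyadic band of frequencies, as in hyperbolic wavelet methods [13]. Take a smooth even $\varphi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$, and set
$$V_j(\theta):=\frac1{2\pi}\sum_{\xi\in\mathbb Z}\varphi(2^{-j}\xi)e^{\mathrm i\xi\theta},\qquad \Delta_0:=V_0,\qquad \Delta_j:=V_j-V_{j-1}\quad(j\ge1).$$
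Let $\zeta:\mathbb T\to[0,1]$ be smooth, supported in $[-\delta,\delta]$ and equal to one near zero. With $K_\kappa$ the von Mises kernel of concentration $\kappa$, our first estimator is
$$\hat f:=S_h[\zeta(K_\kappa-V_J)]+\sum_{j=0}^JS_{2^{j-J}h}[\zeta\Delta_j],\qquad 2^J\le\frac{\sqrt\kappa}{(\log\kappa)^3}<2^{J+1}.\tag{3}$$

At high frequencies it can pay to smooth along the unknown curves $m_r$. Let $\mathcal Q$ be the set of $R$-tuples $\mathbf q=(q_r)$ of polynomials of degree less than $s$ that vanish at zero and have coefficients in $n^{-1}\mathbb Z\cap[-L,L]$. For $j\ge1$, let $\mathcal A_j(\mathbf q)$ be the space of functions
$$\sum_{r=1}^RA_r(\theta-q_r(x),x).$$
Here each $A_r$ is a polynomial of degree at most $p$ in $x$, whose coefficients are real trigonometric polynomials with frequencies $2^{j-1}\le|\xi|\le2^{j+1}$.

Given $\mathbf q,\mathbf q'\in\mathcal Q$, choose real trigonometric polynomials $W_i$ of degree at most $2^{j+2}$, with $W_i=0$ when $U_i\notin hI$, to minimize $\max_i\|W_i\|_1$ subject to
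$$\sum_{i=1}^n\int_{\mathbb T}W_i(\theta)F(\theta,U_i)\,d\theta=F(0,0)\qquad\text{for all }F\in\mathcal A_j(\mathbf q)+\mathcal A_j(\mathbf q').\tag{4}$$
Ties are broken by minimizing $\sum_i\|W_i\|_2^2$, and all $W_i$ are zero if (4) has no solution. Let $T(\mathbf q,\mathbf q')=T(\mathbf q',\mathbf q)$ be $\sum_i\zeta(\Theta_i)(W_i*\Delta_j)(\Theta_i)$, truncated to $[-n,n]$, and put
$$T_{j,h}:=\min_{\mathbf q\in\mathcal Q}\max_{\mathbf q'\in\mathcal Q}T(\mathbf q,\mathbf q').$$
Combining estimators designed for pairs of convex models is an idea from [14] and [15]. Our second estimator has the form
$$\tilde f:=\sum_{0\le j\le J_0}S_{h_j}[\zeta\Delta_j]+\sum_{J_0<j\le J}T_{j,h_j},\tag{5}$$
with $J_0$, $J$ and $h_j$ specified below.

## 3. Asymptotics

### 3.1. *Circular conditioning*

Let $\mathbb U=\mathbb T^d$, and write $\nu(K):=\int K^2$. The first result is the counterpart of Theorem 3.1 of [1].

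**Theorem 3.1.** *Let $d=1$, and consider estimator (3) with $p=1$ and symmetric $Q$. Suppose that*

*i) model (2) holds with $f(0\mid0)>0$, each $g_r$ is twice continuously differentiable, and $m_r(x)=m_r'(0)x+O(|x|^s)$ for some $s>1$;*

*ii) $U$ has a density $f_U$ that is continuous and positive at zero;*

*iii) $h\to0$, $\kappa\to\infty$ and $\sqrt\kappa/(nh)=O(n^{-c})$ for some $c>0$.*

*Then*
$$\mathrm E[\hat f]-f(0\mid0)=\frac{\partial_\theta^2f(0\mid0)}{2\kappa}+o\Big(\frac1\kappa+h^2\Big),\qquad 
\mathrm{Var}[\hat f]=\frac{\nu(Q)\nu(K_\kappa)f(0\mid0)}{nhf_U(0)}\{1+o(1)\}.$$

*Proof.* See Appendix. ∎

The leading variance is that of the local linear estimator in [1], but the bias term of order $h^2$ has disappeared. The derivative $\partial_x^2f$ that multiplies that term in [1] need not even exist. The estimator uses neither $s$ nor $R$.

We turn to optimal smoothing. Fix $0<f_-\le f_+$ with $f_-(2\delta)^d\le1$. Let $\mathcal D$ be the set of laws of $U$ having a density between $f_-$ and $f_+$ on $\delta I$. The minimax risk is
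$$\mathcal R_n:=\inf_T\ \sup_{f\in\mathcal F,\ P_U\in\mathcal D}\mathrm E\{T-f(0\mid0)\}^2,$$
where the infimum is over all estimators. Put
$$\gamma:=\min(\alpha,\beta s),\qquad\tau:=\frac1\beta+\frac d\gamma .$$
Call the parameters *critical* if $s=d(\beta-1)$ and $\alpha\ge\beta s$. Finally, define
$$\varepsilon_n:=\max\Big\{n^{-s/(2s+d)},\ \Big(\frac{\ell_n}n\Big)^{1/(2+\tau)}\Big\},\qquad
\ell_n:=\begin{cases}\log n&\text{if }\gamma>\beta,\\ \log\log n&\text{if }\gamma\le\beta,\ R\ge2\text{ and the parameters are critical},\\ 1&\text{otherwise.}\end{cases}$$

**Theorem 3.2.** *Let $\alpha,\beta,s>0$ and $d,R\ge1$. There are constants $0<c\le C$ such that, for large $n$,*
$$c\,\varepsilon_n^2\le\mathcal R_n\le C\varepsilon_n^2,$$
*subject to two modifications:*

*a) if the parameters are critical and $s>1$, the upper bound is multiplied by $(\log n)^2$;*

*b) if $R=1$ and $\alpha>\beta s>\beta$, the lower bound is asserted with $\ell_n$ replaced by one.*

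*The lower bounds also hold when $P_U$ is any known member of $\mathcal D$.*

*Proof.* See Appendix. ∎

The theorem gives the power of $n$ for all parameter values. We do not close the logarithmic gaps in a) and b), and we do not consider adaptation to unknown parameters.

Except at critical parameters with $s\le1$, the upper bound is attained by (5). Writing $\varepsilon=\varepsilon_n$, we take $p\ge\alpha+s(s+2\alpha+\beta)$, let $J$ be the least integer with $2^{-J\beta}\le\varepsilon$, and set
$$h_j:=2^{-\eta\min(j,J-j)}\min\big\{\varepsilon^{1/\alpha},\ (\varepsilon2^{j(\beta-1)})^{1/s}\big\}.\tag{6}$$
Here $\eta$ is a small positive constant, or zero in case a). If $\gamma\le\beta$ we take $J_0=J$, so that (5) is a sum of ordinary local polynomial fits. Otherwise $J_0$ is the largest $j\le J$ with $2^j\le\varepsilon^{-1/(2\alpha)}$. At critical parameters all bands contribute equally. For $s\le1$, the Appendix gives estimators that keep their errors from accumulating.

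Taking the smoothness indices of [1] in Theorem 3.2 gives the following.

**Corollary 3.3.** *If $d=1$ and $\alpha=\beta=2$, then*
$$\mathcal R_n\asymp\begin{cases}n^{-2/3}&\text{if }s>1,\text{ or if }s=1\text{ and }R=1,\\(\log\log n/n)^{2/3}&\text{if }s=1\text{ and }R\ge2,\\ n^{-2s/(2s+1)}&\text{if }s<1.\end{cases}$$

The corollary identifies all pairs $(s,R)$ for which the rate of [1] can be retained.

### 3.2. *Linear conditioning*

Our assumptions and estimators involve the covariate only on $\delta I$. Theorem 3.3 of [1] therefore has the same extension.

**Theorem 3.4.** *Theorems 3.1 and 3.2 and Corollary 3.3 hold unchanged when $\mathbb U=\mathbb R^d$, or when $\mathbb U$ is any product of $d$ circles and lines.*

*Proof.* See Appendix. ∎

## 4. Examples

Consider a mixture of von Mises densities whose weights and concentrations are twice continuously differentiable in a scalar covariate, and whose mean directions are Lipschitz. Such a density may have a corner in $x$ at the estimation point, and then the theorems of [1] do not apply. Corollary 3.3 gives mean squared error $O(n^{-2/3})$ for one component and $O\{(\log\log n/n)^{2/3}\}$ for any fixed number. This holds even where mean directions cross or the mean resultant vanishes.

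More generally, let $\beta>1$. Members of $\mathcal F$ may have covariate smoothness no greater than $a=\min(\alpha,\beta,s)$. The rate of Theorem 3.2 improves on (1), with this $a$, by a power of $n$ whenever $\alpha>\min(\beta,s)$. As the last two rows of Table 1 show, the gain is not confined to rough rotations.

**Table 1.** Orders of mean squared error, for $R\ge2$.

| $d$ | $\alpha$ | $\beta$ | $s$ | Rate (1) | Minimax rate over $\mathcal F$ |
|---|---|---|---|---|---|
| 1 | 2 | 2 | 1/2 | $n^{-4/9}$ | $n^{-1/2}$ |
| 1 | 2 | 2 | 1 | $n^{-4/7}$ | $(\log\log n/n)^{2/3}$ |
| 1 | 2 | 2 | 3/2 | $n^{-12/19}$ | $n^{-2/3}$ |
| 1 | 4 | 2 | 2 | $n^{-2/3}$ | $(\log n/n)^{8/11}$ |
| 3 | 8 | 2 | 4 | $n^{-1/2}$ | $(\log n/n)^{16/23}$ |

## Appendix

Constants $c,C>0$ may change from line to line and do not depend on $n$, $j$ or $h$. In the proof of Theorem 3.2 they are uniform over $\mathcal F$ and $\mathcal D$.

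**Preliminaries.** Convolution with $V_j$ on the circle is convolution on the line with $2^jk(2^j\cdot)$, where $k$ is a Schwartz function with integral one and vanishing moments of positive order. The same is true of $\Delta_j$, $j\ge1$, with integral zero. These kernels have bounded $L^1$ norms, and their sup-norms and squared $L^2$ norms are $O(2^j)$.

Multiplication by a smooth function of $\theta$ preserves (G), with a larger constant. Indeed, the monomials excluded from (G) are $O(|t|^\beta+|x|^\alpha)$ on bounded sets, and for $|t|\ge1$ the bound is immediate. Writing $f_j(\cdot,x):=\Delta_j*\{\zeta f(\cdot\mid x)\}$, we therefore have, for $f\in\mathcal F$,
$$\sum_{j=0}^Jf_j(0,0)=\int\zeta V_Jf(\cdot\mid0)=f(0\mid0)+O(2^{-J\beta}).\tag{7}$$

Each estimator uses $O(\log n)$ bandwidths, all with $nh^d\ge n^c$. By Bernstein's inequality, outside an event of probability $O(e^{-n^{c'}})$ for some $c'>0$, every $\hat G$ has eigenvalues at least $c$ and every window $hI$ holds at most $Cnh^d$ observations. The weights then reproduce polynomials of degree $p$ and satisfy
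$$\max_i|w_i(h)|\le C/(nh^d),\qquad\sum_i|w_i(h)|\le C.\tag{8}$$
All our estimators are bounded by a power of $n$, so events of this probability contribute negligibly to their moments. We work on the complement, conditionally on the covariates unless stated otherwise.

We also use the following consequence of Bernstein's inequality. Suppose that $N$ sums each have independent centred terms, and that the $k$th has terms bounded by $Cv_k$ and variance at most $Cv_k$, where $v_k\log(2N)\le1$. Then
$$\mathrm E\max_k\,(k\text{th sum})^2/v_k\le C\log(2N).\tag{9}$$

**Proof of Theorem 3.1.** Write $\zeta f=F+e$, where
$$F(\theta,x):=\zeta(\theta)\sum_rg_r(\theta-m_r'(0)x,x).$$
Then $F$ is twice continuously differentiable, and $|e|+|\partial_\theta e|\le C|x|^s$. Put $h_j=2^{j-J}h$. The bound on $e$ gives
$$\Big|\int\Delta_j\,e(\cdot,x)\Big|\le C2^{-j}|x|^s,\qquad\Big|\int(K_\kappa-V_J)\,e(\cdot,x)\Big|\le C2^{-J}|x|^s.$$
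By (8) and $s>1$, the total contribution of $e$ to the conditional mean of (3) is $O(2^{-J}h^s)$. With $t=\max(h,\kappa^{-1/2})$, this is $O\{t^{1+s}\log^3(1/t)\}=o(t^2)$.

Since the weights reproduce linear functions, the contribution of $F$ to the $j$th fit is
$$\int\Delta_jF(\cdot,0)+O(h_j^2\omega_j),\qquad\omega_j:=\sup_x\Big|\int\Delta_j\,\partial_x^2F(\cdot,x)\Big|.$$
Uniform continuity gives $\omega_j\to0$, so $\sum_{j\le J}h_j^2\omega_j=o(h^2)$. In the same way, $F$ contributes $\int(K_\kappa-V_J)F(\cdot,0)+o(h^2)$ to the first term of (3). The kernels add up to $K_\kappa$, and
$$\int K_\kappa F(\cdot,0)=f(0\mid0)+\frac{\partial^2_\theta f(0\mid0)}{2\kappa}+o(1/\kappa).$$
This proves the bias formula.

For the variance, let $K$ have bounded $L^1$ norm. The conditional mean of $S_h[\zeta K]$ is $z(0)^\top\hat G^{-1}\hat b$, where the entries of $\hat G$ and $\hat b$ are sample means with bounded expectations and variances $O\{1/(nh)\}$. It differs from its population version by at most $C(\|\hat G-\mathrm E\hat G\|+\|\hat b-\mathrm E\hat b\|)$, so its variance is $O\{1/(nh)\}$. By (8), the conditional variance is $O\{\nu(K)/(nh)\}$. It follows that $\hat f-S_h[\zeta K_\kappa]$ has unconditional standard deviation at most
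$$C(J+2)\{2^J/(nh)\}^{1/2}=o\big(\{\nu(K_\kappa)/(nh)\}^{1/2}\big),$$
because $\nu(K_\kappa)\asymp\sqrt\kappa$.

Finally, $\hat G\to f_U(0)\operatorname{diag}(1,\int x^2Q)$ in probability. Hence $nh\sum_iw_i(h)^2\to\nu(Q)/f_U(0)$ in probability, and this quantity is bounded under (8). Also, $\mathrm{Var}[\zeta(\Theta)K_\kappa(\Theta)\mid U=x]/\nu(K_\kappa)\to f(0\mid0)$ uniformly for $|x|\le h$. The variance formula follows. ∎

Two lemmas prepare the proof of Theorem 3.2.

**Lemma A.1.** *Let $f\in\mathcal F$, with $q_r$ as in (M), and let $h\le\delta$ satisfy $h^\alpha\le2^{(1-j)\beta}$. There are functions $A_r$, polynomial in $x$ of degree at most $\alpha+s^2$ and with frequencies in $\theta$ among those of $\Delta_j$, such that on $\mathbb T\times hI$*
$$|A_r|\le C2^{-j\beta},\qquad\Big|f_j(\theta,x)-\sum_rA_r(\theta-q_r(x),x)\Big|\le C\big(h^\alpha+2^{j(1-\beta)}h^s\big).$$

*Proof.* Consider one component, and set $G_y(\cdot,x):=\Delta_j*\{\zeta(\cdot+y)g(\cdot,x)\}$. Its contribution to $f_j$ is $G_{m(x)}(\theta-m(x),x)$. For each $l$, the function $\zeta^{(l)}(\cdot+y)g$ satisfies (G) uniformly in $y$. The vanishing moments of $\Delta_j$, or boundedness if $j=0$, give
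$$|\partial_y^lG_y|\le C_l(2^{-j\beta}+h^\alpha)\le C_l'2^{-j\beta}\quad\text{on }\mathbb T\times hI.$$
On $hI$ we have $|m|+|q|\le Ch^{\min(s,1)}$ and $|m-q|\le Lh^s$. Taylor's formula in $y$ therefore yields
$$G_{m(x)}(\theta,x)=\sum_{l<s}\frac{q(x)^l}{l!}\,\partial_y^lG_y(\theta,x)\big|_{y=0}+O(2^{-j\beta}h^s).$$

Replace each derivative on the right by its $L^2(hI)$ projection, in $x$, onto the polynomials of degree less than $\alpha$. This projection is bounded in sup-norm uniformly in $h$, and it commutes with convolution in $\theta$. By (G) with $t=0$, the replacement costs $O(h^\alpha)$. The resulting sum is $A$, and $|A|\le C2^{-j\beta}$. Bernstein's inequality for trigonometric polynomials gives $|\partial_\theta A|\le C2^{j(1-\beta)}$, so replacing the shift $m(x)$ by $q(x)$ costs $O(2^{j(1-\beta)}h^s)$. ∎

The next lemma is in the spirit of the Turán–Nazarov inequality for exponential sums [16]. Here the phases are polynomials and the coefficients are vectors.

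**Lemma A.2.** *Let $X$ be a complex Banach space. Let $D$ be an operator on $X$ with $\|D\|,\|D^{-1}\|\le C_0$, such that $e^{tD}$ is an isometry for all real $t$. Let*
$$F(x)=\sum_{r=1}^Re^{q_r(x)D}A_r(x),$$
*where the $q_r$ are real polynomials and the $A_r$ are $X$-valued polynomials, all of degree at most $p$. Then*
$$\sup_I\|F\|\le C\int_I\|F(x)\|\,dx,$$
*where $C$ depends only on $R,p,d$ and $C_0$.*

*Proof.* Applying the one-dimensional result to each coordinate in turn, we may take $d=1$. Constant terms of the phases can be absorbed into the $A_r$, so assume $q_r(0)=0$. Extend $F$ to an entire function and write
$$\|q\|:=\max_I|q|,\qquad S(F):=\max_I\|F\|,\qquad M_F(t):=\max_{z\in\mathbb C,\,|z|\le t}\|F(z)\|.$$
We prove two statements by induction on $R$.

*($a_R$) For every $\Lambda$ there is $B\ge1$ such that $M_F(4)\le B\,S(F)$ whenever all $\|q_r\|\le\Lambda$.*

*($b_R$) For $R\ge2$ there are $\Lambda_R$ and $C$ with the following property. If some $\|q_r-q_{r'}\|\ge\Lambda_R$, then $F=\sum_ke^{q_kD}F_k$, with $k$ in a subset of $\{1,\dots,R\}$. Each $F_k$ is a sum of the same kind with fewer than $R$ terms and phases of norm at most $\Lambda_R$, and $S(F_k)\le C\int_I\|F\|$.*

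Statement ($a_1$) follows from Lagrange interpolation of $A_1$ and from $\|e^{q_1(z)D}\|\le e^{C\Lambda}$ for $|z|\le4$.

*($a_{R-1}$) implies ($b_R$).* Take thresholds $1=t_0<t_1<\dots<t_{R^2}=:\Lambda_R$, where $t_{i+1}>2t_i$ is chosen below in terms of $t_i$. Some interval $(t_i,t_{i+1})$ contains none of the distances $\|q_r-q_{r'}\|$. Being at distance at most $t_i$ is then an equivalence relation on the phases. It has at least two classes, and phases in different classes are at least $t_{i+1}$ apart.

Choose a representative $q_k$ of each class, and let $F_k$ be the sum of $e^{(q_r-q_k)D}A_r$ over that class. Relabel so that $S:=S(F_1)$ is the largest of the $S(F_k)$. By ($a_{R-1}$) and Cauchy's estimate, $\|F_k'\|\le BS$ on $I$, where $B$ depends on $t_i$. Hence there are $x_0\in I$ with $\|F_1(x_0)\|=S$ and an interval in $I$ of length $1/(2B)$ on which $\|F_1-F_1(x_0)\|\le S/2$.

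For $k\ne1$ put $\phi_k:=q_k-q_1$. The derivatives $\phi_k'$ have at most $Rp$ complex zeros in all. Our interval therefore contains a subinterval $I'$ whose length, and whose distance from all these zeros, are at least $\{6B(Rp+1)\}^{-1}$. Factorizing $\phi_k'$ shows that on $I'$
$$|\phi_k'|\ge c\|\phi_k'\|\ge c\|\phi_k\|\ge ct_{i+1},\qquad|\phi_k''|\le C|\phi_k'|,$$
with constants depending only on $B,R,p$. Since $e^{\phi_kD}=(\phi_k')^{-1}D^{-1}(e^{\phi_kD})'$, integration by parts gives
$$\Big\|\int_{I'}e^{\phi_kD}F_k\Big\|\le\frac{CS}{t_{i+1}}\le\frac{|I'|S}{4R},$$
once $t_{i+1}$ is large enough in terms of $t_i$. On the other hand, $\|\int_{I'}F_1\|\ge|I'|S/2$. Thus
$$\int_I\|F\|\ge\Big\|\int_{I'}e^{-q_1D}F\Big\|\ge\frac{|I'|S}4,$$
which proves ($b_R$).

*($a_{R-1}$) and ($b_R$) imply ($a_R$).* Assume $F\not\equiv0$. Multiplication by $e^{-q_1D}$ preserves $S(F)$ and changes $M_F(4)$ by a bounded factor. So we may suppose that $q_1=0$ and $\|q_r\|\le2\Lambda$. If all phases vanish, ($a_1$) applies. Otherwise choose $\lambda\ge1$ with $\max_r\|q_r(\lambda\,\cdot)\|=\max(2\Lambda,\Lambda_R)$. Applying ($b_R$) to $F(\lambda\,\cdot)$, and ($a_{R-1}$) to its pieces, we get
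$$M_F(4\lambda)\le C\sum_kM_{F_k}(4)\le C\sum_kS(F_k)\le CM_F(\lambda).$$

The function $\log\|F\|$ is subharmonic, so $\log M_F(e^t)$ is convex in $t$. Consequently
$$M_F(4)/M_F(1)\le M_F(4\lambda)/M_F(\lambda)\le C.$$
The two-constants theorem in the slit disc $\{|z|<4\}\setminus I$ gives $M_F(1)\le S(F)^\omega M_F(4)^{1-\omega}$ for an absolute $\omega\in(0,1)$. Hence $M_F(4)\le C^{1/\omega}S(F)$, completing the induction.

To conclude, suppose first that two phases are at least $\Lambda_R$ apart. Then ($b_R$) gives $S(F)\le\sum_kS(F_k)\le C\int_I\|F\|$. Otherwise, or if $R=1$, ($a_R$) and Cauchy's estimate show that $e^{-q_1D}F$ has Lipschitz constant at most $CS(F)$ on $I$. Then $\|F\|\ge S(F)/2$ on an interval of length $c$, and the inequality follows again. ∎

**Proof of Theorem 3.2.** In Steps 1–4 we write $\varepsilon=\varepsilon_n$.

*Step 1: the error of $T_{j,h}$.* Suppose that $h$ is as in Lemma A.1 and that $v:=2^j/(nh^d)\le n^{-c}$. Let $X$ be the space of complex trigonometric polynomials with frequencies $2^{j-1}\le|\xi|\le2^{j+1}$, under the sup-norm, and let $D=-2^{-j}\partial_\theta$. Both $D$ and $D^{-1}$ act on $X$ through multipliers that are fixed smooth compactly supported functions of $2^{-j}\xi$. Their norms are therefore bounded uniformly in $j$. For real $t$, the operator $e^{tD}$ is a rotation.

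Fix $\mathbf q,\mathbf q'$, and let $F\in\mathcal A_j(\mathbf q)+\mathcal A_j(\mathbf q')$ have sup-norm one on $\mathbb T\times hI$. Lemma A.2, with $2R$ terms and phases $2^jq_r(h\,\cdot)$ and $2^jq'_r(h\,\cdot)$, gives $\int_{hI}\|F(\cdot,x)\|_\infty dx\ge ch^d$. By Chernoff's bound,
$$\sum_{i:\,U_i\in hI}\|F(\cdot,U_i)\|_\infty\ge cnh^d\tag{10}$$
except with probability $e^{-c'nh^d}$.

The space has dimension $O(2^j)$, so its unit sphere has a net of any fixed mesh with $e^{O(2^j)}$ elements. There are at most $Cnh^d$ points in $hI$, so (10) extends from a fine enough net to the whole sphere, with a smaller $c$. Since $|\mathcal Q|\le n^C$ and $nh^d\ge2^jn^c$, a union bound shows that (10) holds for all $F,\mathbf q,\mathbf q'$ outside a negligible event.

By (10), the map $(F(\cdot,U_i))_{U_i\in hI}\mapsto F(0,0)$ is a well-defined linear functional of norm at most $C/(nh^d)$ on a subspace of an $\ell^1$-sum of copies of $C(\mathbb T)$. The Hahn–Banach theorem represents it by signed measures, each of total variation at most $C/(nh^d)$. Convolving them with $V_{j+1}$ gives a solution of (4). The chosen weights therefore satisfy $\max_i\|W_i\|_1\le C/(nh^d)$ and $\sum_i\|W_i\|_1\le C$.

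Let $\mathbf q^*\in\mathcal Q$ be obtained by rounding the polynomials in (M) towards zero. By Lemma A.1, $f_j$ is within $CB_j$ of $\mathcal A_j(\mathbf q^*)$ on $\mathbb T\times hI$, where
$$B_j:=h^\alpha+2^{j(1-\beta)}h^s+2^j/n.$$
So, before truncation, every $T(\mathbf q^*,\mathbf q)$ has conditional bias $O(B_j)$ for $f_j(0,0)$. Its terms and its variance are $O(v)$, and truncation can only reduce its error. By symmetry,
$$\min_{\mathbf q}T(\mathbf q^*,\mathbf q)\le T_{j,h}\le\max_{\mathbf q}T(\mathbf q^*,\mathbf q).$$
Hence, by (9), the root mean squared error of $T_{j,h}$ is at most $C\{B_j+(v\log n)^{1/2}\}$.

*Step 2: the risk of (5).* Suppose first that the parameters are not critical. Put $v_j:=2^j/(nh_j^d)$ and $\mu:=1-d(\beta-1)/s$. If $\eta$ were zero in (6), we would have
$$nv_j=\max\{2^j\varepsilon^{-d/\alpha},\ 2^{\mu j}\varepsilon^{-d/s}\}.$$
The first entry is at most $C2^{j-J}\varepsilon^{-\tau}$. For the second, note that $\mu/\beta+d/s=1/\beta+d/(\beta s)\le\tau$. If $\mu>0$, it is at most $C2^{\mu(j-J)}\varepsilon^{-\tau}$. If $\mu<0$, it decreases geometrically from $\varepsilon^{-d/s}$. If $\mu=0$, then $\alpha<\beta s$ and $d/s<\tau$, so it is at most $C2^{-cJ}\varepsilon^{-\tau}$. Since $\varepsilon^{-d/s}\le n\varepsilon^2$ and $\varepsilon^{-\tau}\le n\varepsilon^2/\ell_n$, in each case
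$$v_j\le C\varepsilon^2\{2^{-cj}+2^{-c(J-j)}/\ell_n\}.\tag{11}$$
For $0<\eta\le c/(2d)$, (11) remains true with $c/2$ in place of $c$.

It follows that $\sum_j\sqrt{v_j}\le C\varepsilon$. Bands with $j>J_0$ occur only when $\ell_n=\log n$, and they have $j\ge c\log n$. So also $\sum_{j>J_0}(v_j\log n)^{1/2}\le C\varepsilon$. Moreover, (6) and $2^J/n\le C\varepsilon^2$ give $\sum_jB_j\le C\varepsilon$, where $B_j$ is evaluated at $h_j$.

It remains to bound the bias of the fits with $j\le J_0$, whose conditional variances are $O(v_j)$. If $s\le1$, all $q_r$ vanish and the approximation in Lemma A.1 is a polynomial in $x$. By (8), the bias is then $O(B_j)$.

If $s>1$, put $l:=\lfloor2\alpha+\beta\rfloor+1$ and expand $A_r(\theta-q_r(x),x)$ in powers of $q_r(x)$ up to order $l-1$. This gives a polynomial in $x$ of degree at most $p$, with an additional error $O\{2^{-j\beta}(2^j\varepsilon^{1/\alpha})^l\}$. When $\gamma\le\beta$ we have $\alpha\le\beta$, and these errors sum to $O(2^{J(l-\beta)}\varepsilon^{l/\alpha})=O(\varepsilon)$. When $\gamma>\beta$, the choice of $J_0$ makes their sum $O(\varepsilon^{l/(2\alpha)})=O(\varepsilon)$.

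Minkowski's inequality and (7) now show that (5) has root mean squared error $O(\varepsilon)$. In case a), with $\eta=0$, we have $v_j\le C\varepsilon^2/\log n$ and $B_j\le C\varepsilon$ for each of the $O(\log n)$ bands. The same argument then gives $O(\varepsilon\log n)$.

*Step 3: critical parameters with $s\le1$, and the case $R=1$.* For the moment let $R$ be arbitrary. We have $1<\beta\le2$, $\tau=d/s$ and $n\varepsilon^{2+d/s}=\ell_n$. Keep $J$ and $p$, and for $0\le j\le k\le J$ set
$$\rho_j:=2^{-j(\beta-1)},\qquad h_k:=(\varepsilon/\rho_k)^{1/s},\qquad Y_{kj}:=S_{h_k}[\zeta V_j].$$
The terms and the conditional variance of $Y_{kj}$ are $O(2^{j-k}\varepsilon^2/\ell_n)$.

Let $g'(\theta)$ be the vector $(\partial_\theta g_r(\theta,0))_r$. It is bounded, and adding the expansions (G) at $\theta$ and at $\theta+t$ shows that it is Hölder of order $\beta-1$. Apply (G) with $t=-m_r(x)$, using $\alpha\ge\beta s$ and $s+1\ge\beta s$. Since the weights reproduce polynomials, for $|\theta|\le\delta$ we obtain
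$$\sum_iw_i(h_k)f(\theta\mid U_i)=f(\theta\mid0)+c_k^\top g'(\theta)+O(h_k^{\beta s}),\qquad c_k:=-\Big(\sum_iw_i(h_k)m_r(U_i)\Big)_r.\tag{12}$$
Put $b_j:=\int\zeta V_jf(\cdot\mid0)$, $\Gamma_j:=\int\zeta V_jg'$ and $\sigma:=\min(1/2,\beta-1)$. Then the conditional mean of $Y_{kj}$ is
$$b_j+c_k^\top\Gamma_j+O(\varepsilon2^{-\sigma(J-k)}),\tag{13}$$
and, for a constant $C_1$,
$$|b_j|+|\Gamma_j|\le C_1,\qquad|c_k|\le C_1\varepsilon/\rho_k,\qquad|\Gamma_j-\Gamma_J|\le C_1\rho_j.\tag{14}$$
By (7), it suffices to estimate $b_J$ with root mean squared error $O(\varepsilon)$.

Now let $R=1$, and split the sample in two halves. From the first compute $\hat\Gamma_j:=-S_{h_J}[(\zeta V_j)']$. By (12) and integration by parts, its conditional bias for $\Gamma_j$ is
$$O(|c_J|2^{j(2-\beta)}+2^j\varepsilon)=O(\rho_J).$$
Its standard deviation is $O(2^{3(j-J)/2}\rho_J)$. These standard deviations have sum $O(\rho_J)$, so $Z:=1+\max_j|\hat\Gamma_j-\Gamma_j|/\rho_J$ has bounded second moment.

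Let $k$ be the least index with $|\hat\Gamma_k|\ge|\hat\Gamma_J|/2$. Put $\hat r:=\hat\Gamma_J/\hat\Gamma_k$, with $0/0=0$, so that $|\hat r|\le2$. If $k\ge1$, minimality gives $|\hat\Gamma_J|\le2|\hat\Gamma_J-\hat\Gamma_{k-1}|\le C\rho_kZ$. The bound $|\hat\Gamma_J|\le C\rho_kZ$ also holds if $k=0$. Consequently
$$|\Gamma_J-\hat r\Gamma_k|\le3\rho_JZ,\qquad|\hat r\Gamma_k|\le C\rho_kZ.$$

From the second half of the sample compute
$$Y_{JJ}-\hat r\,(Y_{Jk}-Y_{kk}).$$
Given the first half and the covariates, its variance is $O(\varepsilon^2)$. By (13) and (14), its mean is
$$b_J+c_J(\Gamma_J-\hat r\Gamma_k)+c_k\hat r\Gamma_k+O(\varepsilon)=b_J+O(\varepsilon Z).$$
This proves the upper bound for $R=1$.

*Step 4: critical parameters with $s\le1$ and $R\ge2$.* Over the compact set of arrays $(b,c,\Gamma)$ satisfying (14), choose a measurable minimizer $(\check b,\check c,\check\Gamma)$ of
$$\max_{j\le k\le J}\frac{|Y_{kj}-b_j-c_k^\top\Gamma_j|}{2^{-\sigma(k-j)}+2^{-\sigma(J-k)}}.$$
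The estimator is $\check b_J$. Let $Z$ now denote $\varepsilon$ plus the value of this criterion at the true array. There are $O\{(\log n)^2\}$ pairs $(j,k)$ and $\ell_n=\log\log n$, so (9) and (13) give $\mathrm EZ^2\le C\varepsilon^2$.

Form the vectors $\bar c_k:=(c_k,-\check c_k)$ and $\bar\Gamma_j:=(\Gamma_j,\check\Gamma_j)$ in $\mathbb R^{2R}$. Comparing the two arrays gives
$$|b_j-\check b_j+\bar c_k^\top\bar\Gamma_j|\le2Z\{2^{-\sigma(k-j)}+2^{-\sigma(J-k)}\},\qquad j\le k.\tag{15}$$
For $k\ge1$ put $a_k:=\bar c_k-\bar c_{k-1}$ and $y_k:=a_k^\top\bar\Gamma_J$. Taking $j=k=J$ in (15), and using $|\bar c_0|\le C\varepsilon$, we see that
$$|b_J-\check b_J|\le CZ+\sum_{k=1}^J|y_k|.$$
Differencing (15) in $k$ gives the first of the next two bounds, and (14) gives the second:
$$|a_k^\top\bar\Gamma_j|\le CZ\{2^{-\sigma(k-j)}+2^{-\sigma(J-k)}\}\quad(j<k),\qquad|a_k^\top\bar\Gamma_j-y_k|\le CZ2^{-\sigma(j-k)}\quad(j\ge k-1).\tag{16}$$
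In particular, $j=k-1$ gives $|y_k|\le CZ$.

We claim that, for a large constant $C_2$ and every integer $N\ge1$, at most $(4R+4)N$ indices satisfy $|y_k|>C_2Z2^{-\sigma N}$. Otherwise we could find $2R+1$ such indices $k_i$ in $[N,J-N]$, at mutual distances at least $2N$. By (16), the matrix with entries
$$a_{k_i}^\top(\bar\Gamma_{k_l+N}-\bar\Gamma_{k_l-N}),\qquad1\le i,l\le2R+1,$$
differs entrywise from $\operatorname{diag}(y_{k_i})$ by at most $CZ2^{-\sigma N}$. For large $C_2$ it is strictly diagonally dominant, hence invertible. But its rank is at most $2R$, a contradiction.

The claim yields $\sum_k|y_k|\le CZ\sum_{N\ge1}N2^{-\sigma N}\le CZ$. This completes the upper bounds.

*Step 5: lower bounds.* Fix $P_U\in\mathcal D$. Suppose that $f_0$ and $f_0+v_1,\dots,f_0+v_M$ belong to $\mathcal F$, with $v_i(0,0)\ge c\varepsilon$. Write $\langle v,v'\rangle:=\iint vv'f_0^{-1}\,d\theta\,dP_U$. The likelihood ratio of the uniform mixture of the $M$ alternative sample laws has second moment
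$$\Xi=M^{-2}\sum_{i,k}(1+\langle v_i,v_k\rangle)^n$$
under $f_0$. If an estimator $T$ has maximal root mean squared error $\varrho$, the triangle and Cauchy–Schwarz inequalities give
$$c\varepsilon\le\varrho+\mathrm E_{\rm mix}|T-f_0(0\mid0)|\le(1+\sqrt\Xi)\varrho.$$
It is therefore enough to construct alternatives with $\Xi$ bounded.

Let $\psi$ be smooth, odd and supported in $(-1,1)$, with $\psi(t)=t$ near zero. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, supported in $I$ and equal to one on $I/2$. Take a small constant $c_*>0$ and a slope $z\in[0,1]$, with $z=0$ if $s\le1$. We use two kinds of perturbation, extended periodically in $\theta$.

(A) For $w=\varepsilon^{1/\beta}$ and $H=\varepsilon^{1/\alpha}$, let
$$v(\theta,x)=c_*\varepsilon\,\psi'\Big(\frac{\theta-zx_1}w\Big)\chi(x/H).$$
Then $1/(2\pi)+v$ has the form (2) with one component and $m_1(x)=zx_1$.

(B) For $\varepsilon^{1/\beta}\le w\le1$ and $H=(\varepsilon w^{1-\beta})^{1/s}$, so that $H^s\le w$, let
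$$v(\theta,x)=c_*w^\beta\Big\{\psi\Big(\frac{\theta-zx_1+c_*H^s\chi(x/H)}w\Big)-\psi\Big(\frac{\theta-zx_1}w\Big)\Big\}.$$
Then $1/(2\pi)+v$ has the form (2) with two components:
$$g_1=\frac1{4\pi}+c_*w^\beta\psi\Big(\frac{\theta+c_*H^s}w\Big),\qquad m_1=zx_1+c_*H^s\{1-\chi(x/H)\},$$
$$g_2=\frac1{4\pi}-c_*w^\beta\psi(\theta/w),\qquad m_2=zx_1.$$
Also, when $z=0$, both $f_0=1/(2\pi)+c_*w^\beta\psi(\theta/w)$ and $f_0+v$ have one component.

For small $c_*$, Taylor's formula and scaling verify (G) in every case. Condition (M) holds because $1-\chi(x/H)$ vanishes for $|x|\le H/2$. Each $v$ integrates to zero in $\theta$ and satisfies $v(0,0)\ge c_*^2\varepsilon$ and $|v|\le Cc_*\varepsilon$. It is supported in the tube $\{x\in HI,\ |\theta-zx_1|\le2w\}$, so
$$\langle v,v\rangle\le Cc_*^2\varepsilon^2wH^d.$$

First take $M=1$ and $z=0$, and choose $\varepsilon$ with $n\varepsilon^2wH^d=1$. The one-component version of (B) with $w=1$ gives $\varepsilon=n^{-s/(2s+d)}$. With $w=\varepsilon^{1/\beta}$, either (A) or (B) has $H=\varepsilon^{1/\gamma}$, which gives $\varepsilon=n^{-1/(2+\tau)}$. This proves the lower bound with $\ell_n$ replaced by one, for every $R$.

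Next suppose that $\gamma>\beta$, so that $s>1$, and that we are not in case b). Take $f_0=1/(2\pi)$, $\varepsilon=(\log n/n)^{1/(2+\tau)}$ and $w=\varepsilon^{1/\beta}$. Use (A) if $\alpha\le\beta s$ and (B) otherwise, so that $H=\varepsilon^{1/\gamma}$. Take the slopes $z=i/M$, $1\le i\le M$, where $M=\lfloor(H/w)^{1/2}\rfloor\ge n^c$. For small $c_*$,
$$n\langle v_i,v_i\rangle\le Cc_*^2\log n\le\log M.$$
Two different tubes meet only where $|x_1|\le4wM\le4H/M$. Hence $n|\langle v_i,v_k\rangle|\le C(\log n)/M$ for $i\ne k$, and $\Xi$ is bounded.

Finally, suppose that the parameters are critical and $R\ge2$. Take $f_0=1/(2\pi)$ and $\varepsilon=(\log\log n/n)^{1/(2+\tau)}$. Use (B) with $z=0$ and with all widths $w_i=(\log n)^{-i}$, $i\ge1$, that are at least $\varepsilon^{1/\beta}$. Their number is $M\asymp\log n/\log\log n$. Criticality gives $w_iH_i^d=\varepsilon^\tau$ for every $i$, so for small $c_*$
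$$n\langle v_i,v_i\rangle\le Cc_*^2\log\log n\le\log M.$$
For $i<k$, the tubes intersect in a set of measure at most $Cw_kH_i^d\le C\varepsilon^\tau/\log n$. Hence $n|\langle v_i,v_k\rangle|\le C\log\log n/\log n$, and $\Xi$ is again bounded. ∎

**Proof of Theorem 3.4.** For large $n$, every window and every perturbation above is contained in $\delta I$ in the covariate. Since $\delta<\pi$, this cube has the same coordinates and Lebesgue measure in every product of $d$ circles and lines. The preceding proofs use no other property of $\mathbb U$. ∎
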